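# Differentially Private Learning and Optimization without Convexity: Log-Star Bounds for All Semialgebraic Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen et al. showed that thresholds over a finite domain $X$ can be learned with approximate differential privacy from $\widetilde O(\log^*|X|)$ examples. Later work extended such bounds to halfspaces by exploiting convexity, and they were recently shown to fail for general VC classes. We prove that convexity is not needed. Every semialgebraic class with $d$ real parameters can be learned privately, properly and agnostically from $\widetilde O(d^{2.5}\log^*|X|)$ examples, with only logarithmic dependence on the number and degree of the defining polynomials. We obtain log-star bounds for ReLU networks and for synthetic data as well. For every class definable in an o-minimal structure, the worst-case private sample complexity is either bounded or $\widetilde\Theta(\log^*|X|)$. Our main tool, *flooding*, privately reduces a non-convex optimization problem to a quasi-convex one. It also determines, up to lower order factors, the optimal error for minimizing a function with $P$ valleys over an ordered domain $Y$, which is $\log P+2^{\log^*|Y|}$.

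## 1 Introduction

A private learner [KLNRS08] receives labeled examples from a domain $X$ and must predict almost as well as the best member of a class $C$. Its output must also reveal little about any one example, in the following sense.

**Definition 1.1** ([DMNS06]). Write $U\approx_{\varepsilon,\delta}V$ if $\Pr[U\in E]\le e^\varepsilon\Pr[V\in E]+\delta$ for every event $E$, and likewise with $U,V$ exchanged. Two datasets in $Z^n$ are *neighboring* if they differ in one entry. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private (DP)* if $\mathcal A(S)\approx_{\varepsilon,\delta}\mathcal A(S')$ for all neighboring $S,S'$.

Without privacy, the number of examples needed is governed by the VC dimension. With privacy it can also depend on $|X|$. For thresholds this dependence is $\widetilde\Theta(\log^*|X|)$: the lower bound is due to [BNSV15, ALMM19], and the upper bound to Cohen, Lyu, Nelson, Sarlós and Stemmer [CLNSS23]. Thresholds were studied as a test case, and we ask how far their behavior extends. Throughout the introduction we suppress the privacy and accuracy parameters.

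### 1.1 On the known reach of log-star bounds

The generic upper bounds are $O(\mathrm{VC}(C)\log|X|)$ [KLNRS08] and a bound nearly linear in the Littlestone dimension [MY26]. Both are logarithmic in $|X|$ already for thresholds. A generic log-star bound is impossible: Stemmer and Tsfadia [ST26] constructed classes of VC dimension two that require $\Omega(\log\log\log|C|)$ examples.

Log-star bounds are known for axis-aligned rectangles [CLNSS23] and for halfspaces [BMNS19, KMST20, NTY25, KT26]. One can pass from halfspaces to polynomial conditions by treating every monomial as a variable and applying a closure theorem [ABMS20]. The resulting learner is improper, and its cost grows with the number of monomials and the number of conditions. For neural networks this is exponential in the size of the model.

For synthetic data, the generic bound also depends on $\log|X|$ [BLR08]. To our knowledge, log-star bounds were available only for thresholds [BNS13, BNSV15] and classes that reduce to them.

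### 1.2 Private optimization and convexity

The halfspace learners fix one parameter at a time by privately optimizing a quasi-concave function [BNS13]. Cohen et al. [CLNSS23] showed that the optimal error of this primitive over a domain $Y$ is $\widetilde\Theta(2^{\log^*|Y|})$. Nissim, Tsfadia and Yan [NTY25] avoided the exponential for quasi-concave functions that can be estimated from subsamples, and Afzali, Ashtiani and Smith [AAS26] treated high-dimensional quasi-concave functions.

These methods need every point between two good solutions to be good. This fails for most parametric models. Non-convex piecewise Lipschitz objectives were studied in [BDV18], under a dispersion assumption on the data. We make no assumption on the data.

### 1.3 Our contributions

A class $\{h_\theta:\theta\in\mathbb R^d\}$ is *$(d,s,D)$-semialgebraic* if, for each $x\in X$, the label $h_\theta(x)$ is determined by the signs of $s$ polynomials in $\theta$ of degree at most $D$. This is the setting of the classical VC bound $O(d\log(sD))$ of Goldberg and Jerrum [GJ95]. Our main result is a private counterpart of that bound.

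**Theorem 1.2** (Informal version of Theorem 4.4 and Corollary 4.5). *Every $(d,s,D)$-semialgebraic class has a private, proper, agnostic learner with sample complexity $\widetilde O(d^{2.5}\log(sD)\log^*|X|)$. For ReLU networks with $W$ real weights and depth $\ell$, the bound is $\widetilde O(W^{2.5}\ell\log^*|X|)$.*

The same method answers all queries in the class at once.

**Theorem 1.3** (Informal version of Theorem 4.6). *Suppose that $X\subset\mathbb R^k$ and that the defining polynomials have degree at most $D$ jointly in $(x,\theta)$. Then private synthetic data for the class can be generated from $\mathrm{poly}(d,k,\log(sD))\cdot\widetilde O(\log^*|X|)$ records. This applies in particular to halfspaces.*

We can also go beyond polynomials. Classes definable in an o-minimal structure include every fixed architecture built from arithmetic, comparisons, $\exp$ and $\log$, and hence sigmoid and softmax networks. For all of them, the bound of [CLNSS23] is the only possible unbounded rate.

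**Theorem 1.4** (Informal version of Theorem 4.8). *For a fixed class definable in an o-minimal structure, the worst-case private sample complexity over domains of size $N$ is either $O(1)$ or $\widetilde\Theta(\log^*N)$.*

These results rest on a new optimizer. We phrase it in terms of minimization. A function on an ordered set has *$P$ valleys* if each of its sublevel sets is a union of at most $P$ intervals. The case $P=1$ is quasi-convexity.

**Theorem 1.5** (Informal version of Theorem 3.5). *The optimal additive error for privately minimizing functions with $P$ valleys over $Y$ is $\Theta(\log P)+\widetilde\Theta(2^{\log^*|Y|})$.*

The logarithm is essential for our applications, where $P$ is exponential in the number of parameters.

Finally, when all parameters are thresholds on features, the dependence on $d$ becomes nearly linear. This extends the rectangle bound of [CLNSS23] from conjunctions to arbitrary combinations, such as decision trees and forests.

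**Theorem 1.6** (Informal version of Theorem 5.1). *Any fixed function of $d$ threshold comparisons can be learned privately, properly and agnostically from $\widetilde O(d\log^*|X|)$ examples.*

Our results concern sample complexity, and the algorithms are not computationally efficient. We do not know whether $d^{2.5}$ in Theorem 1.2 can be lowered to $d$, and we claim no improvement for realizable halfspaces.

#### 1.3.1 The flooding paradigm

It is tempting to select a good local minimum with the exponential mechanism and then optimize around it. This is not private.

**Example 1.7.** Suppose that $Q$ has two wide flat minima of value $0$. Changing one record may raise $Q$ by one at many places and cut the first minimum into $P-1$ small ones. The probability of selecting the second minimum then falls from $1/2$ to $1/P$.

Flooding selects a *level* $\lambda$ together with a maximal interval of $\{Q\le\lambda\}$. It prefers intervals that are both low and deep. Lowering the level by one maps these objects injectively to those of any neighboring function, and barely changes their weights. Only very shallow intervals have no image, and they are rarely selected. The map is inspired by the interleaving of sublevel sets in persistent homology [CEH07]. Making unmatched candidates unlikely follows the choosing mechanism [BNS13].

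The selected interval is never published. It defines a quasi-convex upper bound on $Q$, to which the known tools apply.

#### 1.3.2 From $2^{\log^*}$ to $\log^*$

As in [BMNS19, KMST20], we fix the parameters one at a time. As in [NTY25], we split the data into groups and compute a private interior point of one value per group.

Letting each group optimize on its own would fail, since different groups may choose different valleys. Instead, each group only proposes candidate values. These are scored by the flooded function of the whole dataset, which keeps all groups in one valley. Selecting from data-dependent candidates is a device borrowed from [BNS15].

### 1.4 Paper structure

Section 2 presents flooding, and Section 3 turns it into an optimizer. Section 4 proves the results on learning and synthetic data. Section 5 treats models built from thresholds.

## 2 Flooding

**Notation.** Let $Y$ be a finite ordered set. For $a,y\in Y$ in either order, $[a,y]$ denotes the points between them, inclusive. A *basin* of $Q:Y\to\mathbb Z$ is a pair $B=(I,\lambda)$, where $\lambda\in\mathbb Z$ and $I$ is a nonempty maximal interval of $\{Q\le\lambda\}$. Its *floor* is $m=\min_IQ$ and its *depth* is $h=\lambda-m$. Its *envelope* is

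$$q_B(y)=\max\Big\{\lambda,\ \max_{[a,y]}Q\Big\},\qquad a\in I. \tag{1}$$

Since $Q\le\lambda$ on $I$, every choice of $a\in I$ gives the same function. The envelope is quasi-convex, is at least $Q$, and has minimum $\lambda$.

### 2.1 The paradigm

> **Algorithm 1: Flood**
>
> **Input:** A function $Q:Y\to\mathbb Z$ with $P$ valleys. Parameters $\eta\in(0,1/20]$ and $\gamma\in(0,1)$.
>
> 1. Set $H=\lceil\eta^{-1}\ln(4P/(\eta^2\gamma))\rceil$.
> 2. Give each basin $B$ of depth $h\le H$ and floor $m$ the weight $w(B)=e^{\eta(h-m)}$.
> 3. Sample one of these basins in proportion to its weight, and return its envelope.

**Theorem 2.1** (Guarantees of Flood).

1. *With probability at least $1-\gamma$, the sampled level satisfies $\lambda\le\min Q+2H$.*
2. *Let $Q,Q'$ have $P$ valleys and satisfy $\|Q-Q'\|_\infty\le1$. Let $\mathcal B,\mathcal B'$ be algorithms with $\mathcal B(q)\approx_{\varepsilon_0,\delta_0}\mathcal B'(q')$ for all quasi-convex $q,q':Y\to\mathbb Z$ such that $\|q-q'\|_\infty\le1$. Then*
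$$\mathcal B(\mathrm{Flood}(Q))\approx_{\varepsilon_0+8\eta,\ \delta_0+\gamma}\mathcal B'(\mathrm{Flood}(Q')).$$

### 2.2 Matching the basins of neighboring functions

**Lemma 2.2.** *Suppose that $\|Q-Q'\|_\infty\le1$. There is an injection $\psi$ from the basins of $Q$ with depth in $[2,H]$ to the basins of $Q'$ with depth at most $H$, such that*
$$w'(\psi B)\ge e^{-3\eta}w(B)\qquad\text{and}\qquad\|q_B-q'_{\psi B}\|_\infty\le1.$$
*Here primes denote weights and envelopes with respect to $Q'$.*

*Proof.* Let $B=(I,\lambda)$ have floor $m$ and depth $h\in[2,H]$. Let $a$ be the leftmost minimizer of $Q$ on $I$. Then $Q'(a)\le m+1\le\lambda-1$. Let $I'$ be the maximal interval of $\{Q'\le\lambda-1\}$ that contains $a$, and set $\psi B=(I',\lambda-1)$.

We have $Q\le\lambda$ on $I'$, so $I'\subseteq I$. Distinct basins at the same level have disjoint intervals, so $\psi$ is injective.

The floor $m'$ of $\psi B$ is at most $Q'(a)\le m+1$. It is at least $m-1$ because $I'\subseteq I$. Hence the depth $h'=\lambda-1-m'$ lies in $[h-2,h]$, and $h'-m'\ge h-m-3$. This gives the bound on the weights.

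Finally, $a$ belongs to both intervals, so it can be used in (1) for both envelopes. Every term in the maximum then changes by at most one. ∎

### 2.3 Utility and privacy analysis

*Proof of Theorem 2.1.* Let $m^*=\min Q$, and let $W$ be the total weight. The basin at level $m^*+H$ that contains a global minimizer gives $W\ge e^{\eta(H-m^*)}$.

There are at most $P$ basins with any given floor and depth. Summing geometric series therefore gives

$$\Pr[m\ge m^*+H]\le\frac{Pe^{-\eta H}}{(1-e^{-\eta})^2}\le\frac{4P}{\eta^2}e^{-\eta H}\le\gamma,$$

$$\Pr[h\le1]\le\frac{P(1+e^\eta)e^{-\eta H}}{1-e^{-\eta}}\le\frac{4P}{\eta}e^{-\eta H}\le\eta\gamma. \tag{2}$$

The first inequality proves Part 1, because $\lambda=m+h$ and $h\le H$.

For Part 2, Lemma 2.2 and (2) give $W'\ge e^{-3\eta}(1-\eta)W\ge e^{-5\eta}W$. By symmetry, $W\ge e^{-5\eta}W'$. Thus every basin of depth in $[2,H]$ satisfies $\Pr_Q[B]\le e^{8\eta}\Pr_{Q'}[\psi B]$. For any event $E$, summing over these basins yields

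$$\begin{aligned}
\Pr[\mathcal B(\mathrm{Flood}(Q))\in E]
&\le\gamma+\sum_B\Pr\nolimits_Q[B]\Big(e^{\varepsilon_0}\Pr[\mathcal B'(q'_{\psi B})\in E]+\delta_0\Big)\\
&\le\gamma+\delta_0+e^{\varepsilon_0+8\eta}\Pr[\mathcal B'(\mathrm{Flood}(Q'))\in E].
\end{aligned}$$

The last step uses the injectivity of $\psi$. The reverse inequality is symmetric. ∎

## 3 Private Optimization without Quasi-Concavity

### 3.1 Preliminaries

From now on $\varepsilon\in(0,1]$ and $\alpha,\beta,\delta\in(0,1/2]$. The notation $\widetilde O(f)$ hides factors polylogarithmic in $f$, $1/\beta$ and $1/\delta$. In bounds on additive error it also hides factors polylogarithmic in the dataset size $n$. We use four known results.

**Lemma 3.1** (Exponential mechanism [MT07]). *Sample $y$ from a finite set $A$ with probability proportional to $e^{-\kappa q(y)}$. With probability at least $1-\gamma$, we have $q(y)\le\min_Aq+\kappa^{-1}\ln(|A|/\gamma)$. Changing $q$ by at most one at every point changes each probability by a factor of at most $e^{2\kappa}$.*

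**Lemma 3.2** (Advanced composition [DRV10]). *For any $\delta'>0$, an adaptive composition of $d$ algorithms, each $(\varepsilon_0,\delta_0)$-DP, is $\big(\varepsilon_0\sqrt{2d\ln(1/\delta')}+d\varepsilon_0(e^{\varepsilon_0}-1),\ d\delta_0+\delta'\big)$-DP.*

In the next two lemmas, $\eta,\gamma\in(0,1/2]$ and $L=\max\{1,\log^*|Y|\}$.

**Lemma 3.3** (Interior point [CLNSS23, Section 3.3]). *There is an $(\eta,\gamma)$-DP algorithm $\mathrm{IP}$ that takes $t=O(\eta^{-1}L\log^2(L/\gamma))$ points of $Y$ and, with probability at least $1-\gamma$, returns a point of $Y$ between their minimum and maximum. Any larger $t$ also works.*

**Lemma 3.4** (Quasi-convex minimization [CLNSS23, Section 4 and Appendix B]). *There is an algorithm $\mathrm{QC}$ that takes a quasi-convex $q:Y\to\mathbb Z$ and, with probability at least $1-\gamma$, returns $y$ with*
$$q(y)\le\min q+O\big(\eta^{-1}2^LL(L+\log(1/\gamma))\big).$$
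*If $\|q-q'\|_\infty\le1$, then $\mathrm{QC}(q)\approx_{\eta,\gamma}\mathrm{QC}(q')$.*

### 3.2 Upper and lower bounds in one dimension

In this subsection an optimizer receives the function itself. We call it $(\varepsilon,\delta)$-private if its outputs are $\approx_{\varepsilon,\delta}$ on any two admissible functions at sup-distance at most one.

**Theorem 3.5.** *Let $P\le|Y|$. There is an $(\varepsilon,\delta)$-private optimizer for integer-valued functions with $P$ valleys whose error, with probability at least $1-\beta$, is at most*
$$O\Big(\frac1\varepsilon\log\frac{P}{\varepsilon\beta\delta}\Big)+\widetilde O\Big(\frac{2^{\log^*|Y|}}{\varepsilon}\Big).$$
*For $\varepsilon=0.2$, $\delta=0.02$, $\beta=0.1$ and sufficiently large $Y$, every such optimizer has error $\Omega(\log P)+\widetilde\Omega(2^{\log^*|Y|})$.*

*Proof.* For the upper bound, output $\mathrm{QC}(\mathrm{Flood}(Q))$ with $\eta=\varepsilon/20$ and $\gamma=\beta\delta/2$. Apply Theorem 2.1, and recall that the envelope is at least $Q$.

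The second term of the lower bound holds already for $P=1$ [CLNSS23, Section 4.3]. For the first term, assign to $P$ points of $Y$ independent integers $K(y)\ge0$ with $\Pr[K(y)\ge i]=10^{-i}$. Set $K=0$ elsewhere. The functions $Q=-\lfloor K/2\rfloor$ and $Q'=-\lceil K/2\rceil$ have $P$ valleys and are at distance at most one.

Conditioned on $Q$, each $K(y)$ is odd with probability at most $1/11$. So the output on $Q$ has odd $K$ with probability at most $1/11$.

With probability at least $1-e^{-10}$, we have $\max K\ge\log_{10}P-2$. Suppose that the error is below $\frac12\log_{10}P-1$. Then the output $y$ on $Q'$ has $Q'(y)<0$ with probability at least $0.89$. Conditioned on $Q'$, every such point has odd $K$ with probability $10/11$. So the output on $Q'$ has odd $K$ with probability above $0.8$.

Applying privacy for each fixed $K$ and averaging gives $0.8\le e^{0.2}/11+0.02$, a contradiction. ∎

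### 3.3 The algorithm in $d$ dimensions

Let $Z$ be a finite set of records. Suppose that each $S\in Z^n$ defines an objective $F_S:\mathbb R^d\to\mathbb N$ of *sensitivity one*, meaning that $\|F_S-F_{S'}\|_\infty\le1$ for neighboring datasets. For a prefix $\pi\in\mathbb R^i$ with $0\le i<d$, define the *profile*

$$Q_{S,\pi}(y)=\min\{F_S(\theta):\theta\text{ begins with }(\pi,y)\},\qquad y\in\mathbb R.$$

Profiles also have sensitivity one. We say that $F$ has $P$ valleys if all its profiles do.

For each $\pi$, form a set $Y_\pi\subset\mathbb R$ by choosing one minimizer of $Q_{S,\pi}$ for every possible $S\in Z^n$. This set does not depend on the actual input, and $|Y_\pi|\le|Z|^n$. Put

$$L=\max\{1,\log^*(|Z|^n)\},\qquad\eta=\frac{\varepsilon}{40\sqrt{d\ln(2/\delta)}},\qquad\gamma=\frac{\beta\delta}{10d}.$$

Note that $L\le\log^*\max\{|Z|,n\}+O(1)$. Let $t\ge1/\eta$ be a sample size for which Lemma 3.3 applies on domains of size $|Z|^n$. We may take $t=\widetilde O(\sqrt d\,L/\varepsilon)$.

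The following property will let us replace $2^L$ by $L$.

**Definition 3.6.** A *$u$-sketch* for $F$ is a rule that maps a prefix $\pi$ and a tuple $G$ of at most $n$ records to a partition of $\mathbb R$ into at most $P$ intervals, where single points are allowed. It must satisfy the following for all $S$, $\pi$ and $a\in\mathbb R$. If $G$ retains each entry of $S$ independently with probability $1/t$, then with probability at least $1-\gamma/t$,
$$Q_{S,\pi}(y)\le Q_{S,\pi}(a)+u\quad\text{for every $y$ in the part containing $a$.}$$

> **Algorithm 2: Descend**
>
> **Input:** A dataset $S$, a prefix $\pi$, and a quasi-convex function $q$ on $Y_\pi$.
>
> 1. Assign each entry of $S$ independently and uniformly to one of the groups $G_1,\dots,G_t$.
> 2. For each $g\in[t]$, apply the sketch to $(\pi,G_g)$. Let $A_g$ contain the smallest point of $Y_\pi$ in each part that meets $Y_\pi$.
> 3. For each $g$, independently sample $y_g\in A_g$ with probability proportional to $e^{-q(y_g)/t}$.
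> 4. Return $\mathrm{IP}(y_1,\dots,y_t)$.

> **Algorithm 3: Minimize**
>
> **Input:** A dataset $S\in Z^n$.
>
> 1. Start with the empty prefix $\pi$.
> 2. Repeat $d$ times:
>    - Let $q$ be the output of Flood on $Q_{S,\pi}$ restricted to $Y_\pi$.
>    - Append $\mathrm{QC}(q)$ to $\pi$ (first variant), or append $\mathrm{Descend}(S,\pi,q)$ (second variant).
> 3. Return $\pi$.

**Theorem 3.7.** *Let $F$ have sensitivity one and $P$ valleys. Both variants of Algorithm 3 are $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$, the output $\theta$ satisfies $F_S(\theta)\le\min F_S+\Delta$, where:*

1. *$\Delta=\widetilde O\big(d^{1.5}(\log P+2^L)/\varepsilon\big)$ for the first variant;*
2. *$\Delta=O\big(d\,(u+t\log(tP/\gamma))\big)$ for the second variant, given a $u$-sketch.*

### 3.4 Utility and privacy analysis

**Lemma 3.8.** *Let $q$ be the envelope of a basin $(I,\lambda)$ of $Q_{S,\pi}$ on $Y_\pi$. With probability at least $1-3\gamma$, Descend returns $y$ with $Q_{S,\pi}(y)\le\lambda+u+t\ln(tP/\gamma)$.*

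*Proof.* Fix $a\in I$. With probability at least $1-\gamma$, the guarantee of Definition 3.6 holds at $a$ for all $t$ groups.

For group $g$, let $c_g\in A_g$ be the candidate from the part containing $a$. This part is an interval, so $Q_{S,\pi}\le\lambda+u$ on $[a,c_g]$. By (1), $q(c_g)\le\lambda+u$.

By Lemma 3.1 and a union bound, with probability at least $1-\gamma$ all groups have $q(y_g)\le\lambda+u+t\ln(tP/\gamma)$. With probability at least $1-\gamma$, the output $y$ lies between two of the $y_g$. Quasi-convexity gives the same bound for $q(y)$, and $Q_{S,\pi}(y)\le q(y)$. ∎

**Lemma 3.9.** *If $S,S'$ are neighboring and $\|q-q'\|_\infty\le1$, then $\mathrm{Descend}(S,\pi,q)\approx_{4\eta,4\gamma}\mathrm{Descend}(S',\pi,q')$.*

*Proof.* Fix the assignment of entries to groups. In each execution the $y_g$ are then independent. Let $\tau_g$ be the total variation distance between the two laws of $y_g$.

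For the group containing the changed entry, $\tau_g\le1$. Every other group has the same candidates in both executions, so $\tau_g\le1-e^{-2/t}\le2/t$. Hence $\sum_g\tau_g\le3$.

Fix an event $E$, and replace the laws one group at a time. Consider the step that replaces the law $\mu$ of $y_g$ by $\mu'$. Let $f(y)$ be the probability of $E$ given $y_g=y$. Privacy of IP gives $\max f\le e^\eta\min f+\gamma$. With $\kappa=e^\eta-1$, it follows that

$$\mathbb E_\mu f-\mathbb E_{\mu'}f\le\tau_g(\max f-\min f)\le\tau_g(\kappa\,\mathbb E_{\mu'}f+\gamma).$$

Thus $\mathbb E_\mu f\le e^{\kappa\tau_g}\mathbb E_{\mu'}f+\tau_g\gamma$. Chaining the $t$ steps, the probabilities $p,p'$ of $E$ in the two executions satisfy $p\le e^{3\kappa}(p'+3\gamma)$. Since $\eta\le1/20$, we have $3\kappa\le4\eta$ and $3e^{3\kappa}\le4$.

The reverse inequality is symmetric. Averaging over the assignment finishes the proof. ∎

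*Proof of Theorem 3.7.* For a fixed prefix, one round is $(12\eta,5\gamma)$-DP by Theorem 2.1 together with Lemma 3.4 or Lemma 3.9. Apply Lemma 3.2 with $\delta'=\delta/2$. The resulting parameters are at most

$$12\eta\sqrt{2d\ln(2/\delta)}+2d(12\eta)^2\le\varepsilon\qquad\text{and}\qquad5d\gamma+\delta/2\le\delta.$$

For utility, let $\mathrm{OPT}(\pi)$ be the minimum of $F_S$ over vectors that begin with $\pi$. By construction, $\min_{Y_\pi}Q_{S,\pi}=\mathrm{OPT}(\pi)$ and $Q_{S,\pi}(y)=\mathrm{OPT}(\pi,y)$.

Except with probability $4\gamma$, a round therefore raises $\mathrm{OPT}$ by at most $2H$ plus the error term of Lemma 3.4 or Lemma 3.8. We have $H=O(\eta^{-1}\log(P/(\eta\gamma)))=O(t\log(tP/\gamma))$. Summing over the $d$ rounds gives both bounds, with failure probability at most $4d\gamma\le\beta$. ∎

## 4 Private Learning and Synthetic Data

### 4.1 Empirical risk minimization

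Let $C=\{h_\theta:\theta\in\mathbb R^d\}$ be a class of Boolean functions on a finite set $X$.

**Definition 4.1.** The class has *piece number* at most $\Gamma(n)$ if the following hold for every tuple of at most $n$ points.

- The class labels the tuple in at most $\Gamma(n)$ ways.
- For every prefix $\pi$, the line can be partitioned into at most $\Gamma(n)$ intervals so that the set of labelings attained by vectors beginning with $(\pi,y)$ depends only on the interval containing $y$.

**Theorem 4.2.** *There is an $(\varepsilon,\delta)$-DP algorithm that takes $n$ labeled examples and returns a member of $C$. With probability at least $1-\beta$, its number of mistakes on the examples exceeds the minimum over $C$ by at most*
$$\widetilde O\big(d^{1.5}\log\Gamma(n)\cdot\log^*|X|/\varepsilon\big).$$

*Proof.* Let $F_S(\theta)$ count the mistakes of $h_\theta$, and put $P=\Gamma(n)$. The objective has sensitivity one. Its profiles are constant on the intervals of Definition 4.1, so it has $P$ valleys.

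We claim that applying Definition 4.1 to $G$ gives a $u$-sketch with $u=t\ln(tP/\gamma)$. Fix $S,\pi,a$, and let $\theta^*$ attain $Q_{S,\pi}(a)$. Consider a labeling of $S$ that differs from that of $h_{\theta^*}$ on more than $u$ entries. It agrees with $h_{\theta^*}$ on all of $G$ with probability at most $e^{-u/t}$. By a union bound, except with probability $\gamma/t$, no labeling of this kind produced by $C$ agrees with $h_{\theta^*}$ on $G$.

Now let $y$ lie in the same part as $a$. Some $\theta$ beginning with $(\pi,y)$ agrees with $\theta^*$ on $G$. Hence $Q_{S,\pi}(y)\le F_S(\theta)\le F_S(\theta^*)+u$. This proves the claim, and Theorem 3.7(2) applies. ∎

### 4.2 Semialgebraic classes and neural networks

We assume without loss of generality that $s,D\ge2$. We need two facts from real algebraic geometry.

**Lemma 4.3.**

1. ([BPR05]) *For $s$ polynomials of degree at most $D$ on $\mathbb R^d$, the sets realizing the different sign patterns have at most $(10sD)^d$ connected components in total.*
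2. ([Ren92]) *Let $\Psi$ be any Boolean function of the signs of $s$ polynomials of degree at most $D$, and let $k_1,k_2\ge1$. The set $\{y\in\mathbb R:\exists z\in\mathbb R^{k_1}\,\forall z'\in\mathbb R^{k_2}\ \Psi(y,z,z')\}$ is a union of $(sD)^{O(k_1k_2)}$ intervals.*

**Theorem 4.4.** *Every $(d,s,D)$-semialgebraic class over a finite $X$ has an $(\varepsilon,\delta)$-DP proper learner with excess error at most $\alpha$, confidence $1-\beta$, and sample complexity*
$$\widetilde O\left(\frac{d^{2.5}\log(sD)\log^*|X|}{\alpha\varepsilon}+\frac{d\log(sD)}{\alpha^2}\right).$$
*In the realizable case the second term can be dropped.*

*Proof.* Fix $n$ points and a prefix. By Lemma 4.3(1), the vectors with this prefix split into at most $M=(10nsD)^d$ connected sets, on each of which the labeling is constant.

Each of these sets projects onto an interval in the next coordinate. The at most $2M$ endpoints cut the line into at most $4M+1$ points and open intervals. On each of these, the set of attainable labelings is constant. Thus $\log\Gamma(n)=O(d\log(nsD))$.

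At the stated sample size, Theorem 4.2 gives excess empirical error at most $\alpha/2$ with probability $1-\beta/2$. The VC dimension is $O(d\log(sD))$ [GJ95]. The standard VC generalization bounds finish the proof in both cases. ∎

**Corollary 4.5.** *Fix a feedforward ReLU architecture with $W$ real weights and biases, depth $\ell$, and a thresholded output. Theorem 4.4 holds for this class with sample complexity $\widetilde O\big(W^{2.5}\ell\log^*|X|/(\alpha\varepsilon)+W\ell/\alpha^2\big)$.*

*Proof.* We count layer by layer, as in [BMM98]. Fix $n$ inputs and a prefix. Once the signs of all pre-activations in earlier layers are fixed, those of the next layer are given by at most $nW$ polynomials of degree at most $\ell$. So there are at most $(10nW\ell)^{W\ell}$ complete sign patterns.

Each complete pattern is realized by a set defined by one sign condition on at most $nW$ such polynomials. This set has at most $(10nW\ell)^W$ components. The argument of Theorem 4.4 now gives $\log\Gamma(n)=O(W\ell\log(nW))$, which also bounds the VC dimension by $\widetilde O(W\ell)$. ∎

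### 4.3 Synthetic data

For a tuple $T$ of points, let $h(T)$ denote the average of $h$ over $T$.

**Theorem 4.6.** *Let $X\subset\mathbb R^k$ be finite. Let $h_\theta(x)$ be a Boolean function of the signs of $s$ polynomials of degree at most $D$ in $(x,\theta)\in\mathbb R^k\times\mathbb R^d$. Put $v=d\log(sD)$. For some*
$$n_0=\widetilde O\big(v^{3.5}k^{2.5}\log^*|X|/(\alpha^7\varepsilon)\big)$$
*and every $n\ge n_0$, there is an $(\varepsilon,\delta)$-DP algorithm that maps $S\in X^n$ to a tuple $w$ of points of $\mathbb R^k$. With probability at least $1-\beta$, it satisfies $|h_\theta(S)-h_\theta(w)|\le\alpha$ for all $\theta$.*

*Proof.* The VC dimension is $O(v)$. So for some $r=O(v/\alpha^2)$, every dataset is approximated within $\alpha/4$ on all queries by a tuple of $r$ points [LLS01]. We treat such a tuple as a vector $w\in\mathbb R^{rk}$ and apply Theorem 3.7 in dimension $rk$ to

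$$F_S(w)=\Big\lceil\max_\theta\Big|\sum_{x\in S}h_\theta(x)-n\,h_\theta(w)\Big|\Big\rceil.$$

This objective has sensitivity one, and its minimum is at most $\alpha n/4+1$. For a tuple $G$ of at most $n$ points, define $\widehat F_G$ in the same way with $t\sum_{x\in G}$ in place of $\sum_{x\in S}$.

*Valleys.* A sublevel set of a profile of $F_S$ or $\widehat F_G$ has the form in Lemma 4.3(2). The existential block contains the remaining coordinates of $w$, and the universal block is $\theta$. There are at most $s(n+r)$ polynomials. So the set is a union of at most $P_0=(s(n+r)D)^{O(rkd)}$ intervals.

The profiles take values in $\{0,\dots,tn\}$. Each is therefore constant on the parts of a partition into at most $P=4(tn+1)P_0+1$ intervals. In particular, $\log P=O(rkv\log(n+r)+\log t)$.

*Sketch.* Map $(\pi,G)$ to this partition for $\widehat F_G$. The class labels $S$ in at most $\Pi=(10nsD)^d$ ways. Let $K=\ln(2\Pi t/\gamma)$, and assume that $n\ge3tK$.

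By Bernstein's inequality and a union bound, with probability at least $1-\gamma/t$,
$$\Big|t\sum_{x\in G}h_\theta(x)-\sum_{x\in S}h_\theta(x)\Big|\le\sqrt{3ntK}\qquad\text{for all }\theta.$$
The profiles of $F_S$ and $\widehat F_G$ then differ everywhere by at most $\sqrt{3ntK}+1$. So we have a $u$-sketch with $u=2\sqrt{3ntK}+2$.

*Conclusion.* Theorem 3.7(2) gives
$$\Delta=O\big(rk\sqrt{ntK}+rkt\log(tP/\gamma)\big),\qquad t=\widetilde O(\sqrt{rk}\log^*|X|/\varepsilon).$$
Both $\Delta+1\le3\alpha n/4$ and $n\ge3tK$ hold once $n$ exceeds $\widetilde O((rk)^2tv/\alpha^2)$. Substituting $r$ and $t$ gives $n_0$. ∎

If points of $X$ are required, replace $w$ by the tuple in $X^r$ whose answers are closest to those of $w$. This is post-processing, and the error stays below $3\alpha$.

### 4.4 A dichotomy for o-minimal classes

An expansion of the ordered real field is *o-minimal* if every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field with exponentiation is an example [Wil96]. A class on $\mathbb R^k$ is *definable* if the set $\{(x,\theta):h_\theta(x)=1\}$ is definable.

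We use two known facts. In a definable family of subsets of $\mathbb R$, the number of boundary points is uniformly bounded [vdD98]. Definable classes have finite VC dimension [Las92]. The next lemma is the usual cylindrical decomposition argument (compare [Bas10]).

**Lemma 4.7.** *Let $\{A_a\}$ be a definable family of subsets of $\mathbb R^m$. There is a constant $c$ with the following property. For any $a_1,\dots,a_n$, there is a partition of $\mathbb R$ into at most $(2n)^c$ intervals such that every set*
$$\{y_1:\mathsf Q_2y_2\cdots\mathsf Q_my_m\ \ (y_1,\dots,y_m)\in B\}$$
*is a union of parts. Here the $\mathsf Q_i$ are arbitrary quantifiers, and $B$ is any Boolean combination of $A_{a_1},\dots,A_{a_n}$.*

*Proof.* We use induction on $m$. For $m=1$, cut the line at the $O(n)$ boundary points.

For $m>1$, consider a pair $a,a'$ and a point $y\in\mathbb R^{m-1}$. The sections of $A_a$ and $A_{a'}$ above $y$ have boundedly many boundary points. Define the *type* of $y$ to record the number and relative order of these points, including ties. The type also records which of the resulting points and open intervals belong to each section.

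There are finitely many types. The sets of points of a given type, indexed by $a$, $a'$ and the type, form one definable family.

The types for all $n^2$ pairs determine the order of all boundary points above $y$. Hence they determine which membership patterns occur above $y$. Quantifying over $y_m$ therefore turns $B$ into a Boolean combination of $O(n^2)$ members of the new family, and these members do not depend on $B$. The induction hypothesis applies to them. ∎

Fix $\varepsilon=0.1$ and $\alpha=\beta=1/16$. For sample size $n$, let $\delta=c_0/n^3$, where $c_0$ is a small absolute constant. Let $n_C(N)$ be the largest realizable private sample complexity of $C$ restricted to a set $X\subset\mathbb R^k$ of size $N$.

**Theorem 4.8.** *Let $C$ be definable in an o-minimal structure. If $C$ has finite Littlestone dimension, then $n_C(N)=O(1)$. Otherwise $n_C(N)=\widetilde\Theta(\log^*N)$. In both cases, $\widetilde O(\log^*N)$ records suffice for proper agnostic learning and for synthetic data. The constants depend on $C$.*

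*Proof.* Apply Lemma 4.7 with the data point and the prefix as the index $a$. It bounds the number of intervals in Definition 4.1 by a polynomial in $n$. Sauer's lemma does the same for the number of labelings. So $\log\Gamma(n)=O(\log n)$, and Theorem 4.2 gives the upper bound for learning.

For synthetic data, $r$ is now a constant. Repeat the proof of Theorem 4.6, with Lemma 4.7 and Sauer's lemma bounding $P_0$ and $\Pi$ by polynomials in $n$.

If the Littlestone dimension is finite, then $O_C(\log(1/\delta))$ examples suffice on every domain [BLM20], so $n_C(N)=O(1)$. If it is infinite, then for every $N$ the class contains the thresholds on some $N$ points. Learning these requires $\Omega(\log^*N)$ examples. Both of these last statements appear in [ALMM19]. ∎

## 5 Models Built from Thresholds

A *template* consists of features $\phi_1,\dots,\phi_d:X\to[N]$ and a prediction rule. Given thresholds $p\in\{0,\dots,N\}^d$, the rule labels $x$ as an arbitrary function of $x$ and the $d$ bits $\mathbf 1[\phi_j(x)\le p_j]$. We consider a finite set $\mathcal T$ of templates together with all choices of thresholds. For example, decision trees with $d$ internal nodes over $[N]^k$ have $\log|\mathcal T|=O(d\log(2k))$.

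**Theorem 5.1.** *There is an $(\varepsilon,\delta)$-DP algorithm that returns a template and thresholds. With probability at least $1-\beta$, their number of mistakes exceeds the minimum by at most $\widetilde O\big((d\log^*N+\log|\mathcal T|)/\varepsilon\big)$.*

The class labels $n$ points in at most $|\mathcal T|(n+1)^d$ ways. Learning bounds therefore follow as in Theorem 4.4. Each of the factors $d$ and $\log^*N$ is necessary already for boxes, and [DS26] proves lower bounds that add up over several thresholds.

Flooding is not needed here. We shrink a public box of thresholds, in the spirit of point location by random sampling [Mei93]. Given a box $\prod_j[a_j,b_j]$, call an example $x$ *open at $j$* if $a_j<\phi_j(x)\le b_j$. An example that is open nowhere receives the same prediction throughout the box.

Let $\mathsf H_c=1+\frac12+\dots+\frac1c$, with $\mathsf H_0=0$. In this section, set
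$$R=\lceil8\mathsf H_d\ln(2n\mathsf H_d)\rceil,\qquad\eta=\frac{\varepsilon}{6R},\qquad\gamma=\frac{\beta\delta}{4Rd},$$
and take $t$ from Lemma 3.3 for the domain $[N]$.

The *middle block* of $\sigma\ge t$ sorted values consists of the $t$ values that follow the first $\lfloor(\sigma-t)/2\rfloor$. A shorter list is padded with ones to length $t$. Inserting or deleting a value changes the middle block, as a multiset, by at most one replacement. We pass middle blocks to IP in random order.

> **Algorithm 4: ShrinkBox**
>
> 1. Choose a template by an $(\varepsilon/2)$-DP exponential mechanism. Its score is the least number of mistakes over all thresholds.
> 2. Start with the box $\{0,\dots,N\}^d$, and repeat $R$ times:
>    - Every example that is open somewhere *picks* one of its open coordinates, independently and uniformly.
>    - For each $j$ with $a_j<b_j$, run IP on the middle block of the values $\phi_j(x)$ of the examples that picked $j$. Call the result $m_j$. If $m_j\notin(a_j,b_j]$, set $m_j=b_j$.
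>    - Split each such side into $[a_j,m_j-1]$ and $[m_j,b_j]$. Choose one of the at most $2^d$ sub-boxes by an $\eta$-DP exponential mechanism. Its score is the least number of mistakes in the sub-box.
> 3. Return the template and the lowest corner of the final box.

*Proof of Theorem 5.1.* **Privacy.** In a given round, fix the picks of all unchanged examples. Changing one example causes at most one deletion and one insertion across all the lists. So the calls to IP are jointly $(2\eta,3\gamma)$-DP. All scores have sensitivity one. Basic composition gives the parameters $\varepsilon/2+3R\eta=\varepsilon$ and $3R\gamma\le\delta$.

**Utility.** Let $c_i$ be the number of coordinates at which example $i$ is open. Let $M$ be the number of examples with $c_i>0$. We track the potential $\Phi=\sum_i\mathsf H_{c_i}$, which satisfies $M\le\Phi\le M\mathsf H_d$.

Consider a round in which all calls to IP succeed. If coordinate $j$ receives at least $3t$ picks, then at least a third of their values are at most $m_j$, and at least a third are at least $m_j$. Either half of the side therefore closes a third of these picks. In total, at least $M/3-dt$ picks are closed.

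Now fix any box inside the current one, and suppose that it closes $r_i$ coordinates of example $i$. The number of picks it closes is a sum of independent indicators with mean $\mu=\sum_{i:c_i>0}r_i/c_i$. By the exponential Markov inequality, this number exceeds $2\mu+K$ with probability at most $e^{-K}$.

Boxes induce at most $(n+1)^{2d}$ different sets of closed pairs $(i,j)$. Take $K=2d\ln(n+1)+\ln(1/\gamma)$. Then, except with probability $\gamma$, the bound holds for all boxes, including the chosen one. If $M\ge12(dt+K)$, the chosen box satisfies
$$\mu\ge\tfrac12(M/3-dt-K)\ge M/8.$$

Since $\mathsf H_c-\mathsf H_{c-r}\ge r/c$, the potential falls by at least $\mu\ge\Phi/(8\mathsf H_d)$. Initially $\Phi\le n\mathsf H_d$, and $M$ never increases. After $R$ rounds we therefore have $M<12(dt+K)$.

Any two points of the final box differ in their number of mistakes by at most $M$. By Lemma 3.1, the total excess is at most
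$$\frac4\varepsilon\ln\frac{|\mathcal T|}{\gamma}+\frac{2R}{\eta}\ln\frac{2^d}{\gamma}+12(dt+K),$$
which is the claimed bound. The failure probability is at most $\gamma+R(d+2)\gamma\le\beta$. ∎
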